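# HOW MANY ROUNDS MUST BE SEEN TOGETHER: SHARP LIMITS ON CERTIFYING MONOTONICITY IN ITERATIVE REASONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that revises its answer over $T$ rounds can become less safe when its stopping threshold is raised. A recent theorem shows that risk curves, scores and per-round accuracies can leave the fraction $V$ of affected trajectories completely undetermined, because they omit the coupling between rounds. We determine how much of that coupling is needed. Two populations can agree on the joint law of the scores and the correctness of *every* $k$ rounds while $V\le k^2/(T-2)$ in one and $V=1$ in the other. This is asymptotically optimal, including its constant, for $1\ll k\ll\sqrt T$. For all $k$ up to about $T/\log_2T$, the largest share of violations that can stay hidden is, within absolute constants, the probability that a $T$-step simple random walk ends farther than $k$ from the origin. Determining $V$ to a small error $\varepsilon$ therefore takes $(1+o(1))\sqrt{2T\ln(1/\varepsilon)}$ rounds seen together, and determining it exactly takes $2\lfloor T/2\rfloor$. The proof sharpens approximate inclusion–exclusion: we find the optimal error for a union of $n$ events, given all intersections of at most $k$, within a constant factor for every $n$ and $k$. For $k=1$ we also give the identified set of $V$ in closed form for every population.

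## 1 INTRODUCTION

Debate and self-revision produce a sequence of candidate answers, and a deployed system has to pick the round at which to commit. A common rule commits once a confidence score reaches a threshold. Conformal risk control calibrates such a threshold provided each instance's loss is non-increasing in it (Angelopoulos et al., 2024). Revision can break this premise, since the round that clears a higher threshold may have replaced a right answer by a wrong one. An operator would like to know the fraction $V$ of trajectories on which that happens.

Anonymous (2026, Theorem 4) proved that the usual summaries cannot tell. For $T\ge3$, a population with $V=0$ and a population with $V=1$ can share their risk curve, automation curve, score law and per-round accuracies. The same paper proposes a diagnostic that looks at two rounds at once: the masses of answers broken, fixed and deferred between two thresholds.

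That leaves a quantitative question. Do pairs of rounds determine $V$, at least roughly? If not, how many rounds must be *seen together*? The question concerns any report built from a few rounds at a time. It also concerns audits in which each revision, such as a program or a proof, has to be graded separately. We answer it at every order $k$, and the earlier theorem becomes the case $k=1$.

Contributions. **(i) Identification.** At every order $k=o(\sqrt T)$, a population with almost no violations cannot be told from one in which every trajectory violates (Theorem 1). **(ii) Sharpness.** We prove converses that give the leading constant below $\sqrt T$, the hidden share within a constant factor through and beyond $\sqrt T$, and the exact order at which $V$ is identified (Theorem 2, Corollary 3). **(iii) Certification.** The converses are explicit certificates. They combine a reduction to a union of events (Proposition 4) with a bound on approximate inclusion–exclusion that is tight up to a constant factor (Theorem 5). The classical bounds leave the constant in the exponent open. **(iv) Every population.** At order one we compute the exact identified set, which characterises all cases of complete non-identifiability (Theorem 6).

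## 2 SELECTIVE AUTONOMY, OBSERVED $k$ ROUNDS AT A TIME

We use the model of Anonymous (2026). A *trajectory* consists of scores $S\in\mathbb R^T$ and error indicators $E\in\{0,1\}^T$, and a *population* $P$ is a law of $(S,E)$. A threshold $\lambda$ gives a stopping time and a loss,

$$\tau(\lambda)=\min\{t\le T:S_t\ge\lambda\},\qquad L(\lambda)=\mathbf 1[\tau(\lambda)\le T,\ E_{\tau(\lambda)}=1],$$

where $\min\emptyset=T+1$. The risk is $R(\lambda)=\mathbb E L(\lambda)$, and the *violating fraction* is

$$V(P)=P\big(L(\cdot)\text{ is not non-increasing}\big).$$

**Records.** Let $1=t_1<\dots<t_r$ be the rounds whose score exceeds all earlier scores. As $\lambda$ grows, $\tau(\lambda)$ takes the values $t_1,\dots,t_r,T+1$ in turn. Put $X=(E_{t_1},\dots,E_{t_r},0,\dots,0)\in\{0,1\}^T$. Let $f(x)=1$ if the string $x$ has a $0$ somewhere before a $1$, and $f(x)=0$ otherwise. Then

$$V(P)=\mathbb E_Pf(X).\tag{1}$$

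**Order.** We say that $P$ and $P'$ *agree to order $k$*, written $P\sim_kP'$, if $(S,(E_t)_{t\in I})$ has the same law under both whenever $|I|\le k$. Order one fixes all the summaries in the earlier theorem. Order two also fixes the broken, fixed and deferred masses for every pair of thresholds. Order $k$ fixes the law of everything seen by an auditor who reads $S$ and then adaptively asks for at most $k$ of the $E_t$, however many independent trajectories are audited. Since the records are functions of $S$,

$$P\sim_kP'\quad\Longrightarrow\quad\mathbb E_Ph(X)=\mathbb E_{P'}h(X)\ \text{ for every polynomial }h\text{ of degree at most }k.\tag{2}$$

**What can stay hidden?** Define the *hidden share* and the *overstatement factor* by

$$G(T,k)=\sup\Big\{1-\frac{V(P)}{V(P')}:P\sim_kP',\ V(P')>0\Big\},\qquad\rho(T,k)=\frac1{1-G(T,k)}.$$

An *order-$k$ certificate* is a function $\Psi$ of the order-$k$ laws with $\Psi(P)\ge V(P)$ for all $P$. The smallest one is $\sup_{P'\sim_kP}V(P')$. Hence $\rho$ is the least factor for which some certificate always satisfies $V\le\Psi\le\rho V$.

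Throughout, $W_n$ is a sum of $n$ independent uniform signs. The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve absolute constants only.

## 3 HOW IDENTIFICATION IMPROVES WITH THE ORDER

**Theorem 1** (Non-identifiability at every order)**.** *Let $T\ge3$, $k\ge1$ and $k'=2\lfloor k/2\rfloor$. There are a number*

$$\eta_0\le\min\Big\{\frac{k'^2}{T-2},\ \Pr\big(|W_{T-2}|\le k'\big)\Big\}$$

*and populations $P_\eta$, $\eta\in[\eta_0,1]$, that agree to order $k$ and have $V(P_\eta)=\eta$. All of them have scores $S_t=t$ and the non-increasing risk curve $R(\lambda)=\frac12\mathbf 1[\lambda\le T]$.*

All proofs are in Appendix A. At $k=1$ we get $\eta_0=0$, which is the earlier theorem. At $k=3$ and $T=42$, the joint laws of all triples of rounds cannot separate a violating fraction of 10% from one of 100%. Every order-three certificate must then report 100% on the first population, and so must every certificate built on the broken, fixed and deferred masses.

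The next theorem shows that the construction is essentially the best possible.

**Theorem 2** (Sharp limits of identification)**.** *Let $T\ge3$ and $\ell=\lceil\log_2(T+1)\rceil$.*

*(i) For all $k\ge2$, $\rho(T,k)\asymp1+T/k^2$. For $2\le k\le\sqrt T$,*

$$\rho(T,k)=\frac{T}{k^2}\Big(1+O\Big(\frac{\log k}{k}+\frac{k^2}{T}\Big)\Big).$$

*(ii) For all $k\ge1$,*

$$\Pr\big(|W_{T-2}|>k\big)\le G(T,k)\le C\Pr\big(|W_T|\ge k-\ell\big).\tag{3}$$

*For $1\le k\le T/\ell$,*

$$G(T,k)\asymp\Pr\big(|W_T|>k\big).\tag{4}$$

*Both statements also hold for the additive gap $\sup\{|V(P)-V(P')|:P\sim_kP'\}$.*

*(iii) $G(T,k)=0$ if and only if $k\ge2\lfloor T/2\rfloor$.*

Part (i) explains why Theorem 1 cannot reach $\eta_0=0$ once $k\ge2$. Pairs of rounds do reveal whether $V=0$, although they determine its size only to a factor of order $T$. Inverting the theorem gives the order an operator needs.

**Corollary 3** (Required order)**.** *Let $T\to\infty$.*

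*(i) If $\rho_0\to\infty$ and $\rho_0=o(T)$, the least $k$ with $\rho(T,k)\le\rho_0$ is $(1+o(1))\sqrt{T/\rho_0}$.*

*(ii) If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(T)$, the least $k$ with $G(T,k)\le\varepsilon$ is $(1+o(1))\sqrt{2T\ln(1/\varepsilon)}$. The same holds for the additive gap.*

*(iii) If $k/T\to\kappa\in(0,1)$, then*

$$-\frac1T\ln G(T,k)\to I(\kappa):=\tfrac12\big[(1+\kappa)\ln(1+\kappa)+(1-\kappa)\ln(1-\kappa)\big].$$

## 4 CERTIFICATION FROM LOW-ORDER LAWS

By (1) and (2), a polynomial $h$ of degree at most $k$ with $f\le h\le cf$ gives the certificate $\mathbb Eh(X)$ and proves $\rho(T,k)\le c$. We build $h$ in two steps.

### 4.1 From monotonicity to a union

For $0\le k<n$, define

$$M(n,k)=\max\{p(0):\deg p\le k,\ |p(w)|\le1\text{ for }w=1,\dots,n\},\qquad g(n,k)=\frac{2}{M(n,k)+1},$$

and set $g(n,k)=0$ for $k\ge n$. This is the quantity studied in approximate inclusion–exclusion. It is the largest difference between the probabilities of the unions of two families of $n$ events whose intersections of at most $k$ events have equal probabilities (Lemma 7).

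A violation is the union of the events $\{X_i=0,X_{i+1}=1\}$. Each involves two rounds, so treating them as the basic events would halve the usable order and lose the sharp constants. We instead spend a few rounds on a binary search for the place where a non-increasing string would switch from $1$ to $0$. Away from that place, a single round witnesses a violation.

**Proposition 4** (Reduction)**.** *If $k>\ell$, then $G(T,k)\le g(T,k-\ell)$. For every integer $0\le m\le k-2$,*

$$\rho(T,k)\le2+\frac{T}{(k-m)^2}+\frac{2^{-m}T}{\lfloor(k-m)/2\rfloor^2}.\tag{5}$$

### 4.2 The union, within a constant factor

**Theorem 5** (Sharp approximate inclusion–exclusion)**.** *Let $0\le k<n$ and*

$$\Gamma(n,k)=\sqrt{\Pr(|W_n|\ge k)\,\Pr(|W_n|>k)}.$$

*Then*

$$\Gamma(n,k)\le g(n,k)\le C\,\Gamma(n,k),\tag{6}$$

$$\tanh^2(k/\sqrt n)\le1-g(n,k)\le k^2/n.\tag{7}$$

The two right-hand inequalities are the contribution. The left side of (6) is the bound of Bogdanov et al. (2019), with a small adjustment when $n-k$ is even. The left side of (7) is the Chebyshev bound of Linial & Nisan (1990).

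The best uniform error of a degree-$k$ polynomial for the $n$-bit OR is $g(n,k)/2$, so (6) determines that error within a constant factor as well. The polynomial attaining (6) is, for even $k$, the average of two adjacent shifts of a Hahn polynomial. A discrete energy that decreases away from the centre of the grid controls this average uniformly.

### 4.3 The exact answer at order one

The results so far concern worst cases. At order one we can solve every case. Let $q_i=P(E_{t_i}=1\mid S)$ for $i=1,\dots,r$, and put

$$\zeta_j(q)=\sum_{i<j}(1-q_i)+\sum_{i>j}q_i,\qquad j=1,\dots,r.$$

**Theorem 6** (Identified set at order one)**.** *For every $T$ and every population $P$,*

$$\{V(P'):P'\sim_1P\}=\Big[\ \mathbb E\max_{i\le j}(q_j-q_i),\ \ \mathbb E\min\{1,\zeta_1(q),\dots,\zeta_r(q)\}\ \Big].$$

*In particular, this set is $[0,1]$ if and only if, almost surely, $q$ is non-increasing and every $\zeta_j(q)\ge1$.*

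For $r\le2$ the last condition cannot hold. For $r=3$, the inequality $\zeta_2\ge1$ forces a non-increasing $q$ to be constant, and $\zeta_1,\zeta_3\ge1$ then force $q=(\frac12,\frac12,\frac12)$. So the error profile used by Anonymous (2026) is the only one that works at three rounds. At longer horizons many profiles work: any non-increasing $q$ with values in $[\theta,1-\theta]$ does, once $r\ge1+1/\theta$. Six records at a constant conditional accuracy of 80% are enough.

## 5 RELATED WORK

The closest work is Anonymous (2026), which supplies the model, the quantity $V$ and the case $k=1$ of Theorem 1. Our construction reuses its idea of mixing an error string with its complement. Calibration without monotonicity is studied by Angelopoulos et al. (2025), Angelopoulos (2026), Aldirawi et al. (2026) and Hegazy et al. (2026). Their target is the risk of a selected rule, whereas ours is the identification of $V$. For staged pipelines, Li (2026) shows that pairwise information does not determine the probability that some stage fails, and gives the sharp interval for three stages.

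Approximate inclusion–exclusion begins with Linial & Nisan (1990), who found the transition at $\sqrt n$ and the factor $\Theta(n/k^2)$ below it. Kahn et al. (1996) and Buhrman et al. (1999) established the error $e^{-\Theta(k^2/n)}$ above it. Bogdanov et al. (2016) developed the duality with indistinguishable distributions, and Bogdanov et al. (2019) bounded the error below by a binomial tail. To our knowledge, that tail was not known to be attained within a constant factor. Williamson (2026) uses Hahn expansions for a related problem on symmetric distributions and obtains bounds that are tight up to powers of $n$. Such factors are too large for (4) near $k=\sqrt T$.

Several of our tools are classical. The energy argument is a discrete form of Sonin's method (Szegő, 1975, §7.31). Symmetrisation followed by Markov's inequality goes back to Nisan & Szegedy (1994), and its binomial variant is also standard. Binary search appears in the sortedness tests of Ergün et al. (2000). For $r=2$, Theorem 6 reduces to the Fréchet bounds, and the constraints $\zeta_j\ge1$ are the edge inequalities used for cubes with deleted vertices (Cornuéjols & Lee, 2018).

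## 6 CONCLUSION

Knowing how a few rounds are coupled does not reveal how often caution backfires in a long reasoning process. In the worst case, about $\sqrt T$ rounds must be seen together to obtain even a constant-factor answer, and beyond that point the ambiguity falls like a random-walk tail. **Limitations.** The leading constant in Theorem 2(i) is sharp only as $k\to\infty$. For $k>T/\ell$ we obtain (3) and the exponential rate, but no constant-factor estimate of $G$, although Theorem 5 gives one for unions at every $k$. We have not optimised $C$. Our certificates take exact low-order laws as input, and we do not study the sample size needed to estimate them.

## A PROOFS FOR SECTIONS 3 AND 4

We prove Theorem 5 first, since the results of Section 3 rest on it. Call a polynomial *admissible* if it is feasible in the definition of $M(n,k)$. For a binary string $z$, write $|z|$ for its number of ones and $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$. Two laws on strings have the same marginals on all sets of at most $k$ coordinates exactly when they give the same mean to every polynomial of degree at most $k$.

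### A.1 Two standard facts

**Lemma 7** (Duality)**.** *Let $0\le k<n$ and $g=g(n,k)$. There are laws $\mu,\nu$ on $\{0,1\}^n$ with the same marginals on all sets of at most $k$ coordinates and with $\mu(0)=g$, $\nu(0)=0$. No pair with equal such marginals has $\mu(0)-\nu(0)>g$.*

*Proof.* Write $M=M(n,k)$. It is the norm of $p\mapsto p(0)$ on polynomials of degree at most $k$, viewed as a subspace of $\ell_\infty(\{1,\dots,n\})$. By Hahn–Banach there are $c_1,\dots,c_n$ with $\sum_w|c_w|=M$ and $p(0)=\sum_wc_wp(w)$ for all such $p$. Taking $p=1$ shows that the positive and negative parts $c^\pm$ have masses $(M\pm1)/2$. Hence $g(\delta_0+c^-)$ and $gc^+$ are probability laws on $\{0,\dots,n\}$ with the same first $k$ moments.

Draw $w$ from either law, and then draw $z$ uniformly subject to $|z|=w$. The mean of $\prod_{i\in I}z_i$ is $\mathbb E\binom w{|I|}/\binom n{|I|}$, so the two resulting laws are as required. Conversely, for an optimal $p$, the polynomial $p(|z|)/(M+1)$ is everywhere within $g/2$ of $\mathbf 1[z=0]$. This gives the last claim. □

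Write $\pi_n(j)=\Pr(W_n=j)$. We use the usual estimate $\max_j\pi_n(j)\asymp n^{-1/2}$ and, for $0\le i\le n$ with $i\equiv n\pmod2$,

$$\frac{\pi_n(i+2)}{\pi_n(i)}=\frac{n-i}{n+i+2}=1-\frac{2i+2}{n+i+2}.\tag{8}$$

**Lemma 8** (Binomial tails)**.** *If $0\le j\le n$ and $j\equiv n\pmod2$, then $\Pr(|W_n|\ge j)\asymp n\,\pi_n(j)/(j+\sqrt n)$.*

*Proof.* The ratio (8) decreases in $i$, so $\Pr(W_n\ge j)/\pi_n(j)$ is non-increasing in $j$ and is $O(\sqrt n)$. A geometric series also bounds it by $(n+j+2)/(2j+2)$. These give the upper bound. For the lower bound put $J=n/(j+\sqrt n)\le\sqrt n$. For $i\le j+2\sqrt n$ the ratio (8) is at least $1-6/J$. Hence each of the first $1+\lfloor J/12\rfloor$ terms of the tail is at least $\pi_n(j)/2$. □

### A.2 Proof of Theorem 5, apart from the upper bound in (6)

**The lower bound in (6).** We follow Bogdanov et al. (2019), allowing two different factors. Let $a=\lfloor(n-k-1)/2\rfloor$ and $b=\lceil(n-k-1)/2\rceil$, and set

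$$A_j=\sum_{|I|\le j}\chi_I,\qquad N_j=\sum_{i\le j}\binom ni,\qquad\psi=\chi_{\{1,\dots,n\}}A_aA_b.$$

Every character in $\psi$ has size at least $k+1$, so $\sum_z\psi(z)p(|z|)=0$ for admissible $p$. Therefore $(M+1)\psi(0)\le\sum_z|\psi(z)|$. Now $\psi(0)=N_aN_b$, while Cauchy–Schwarz and orthogonality give $\sum_z|\psi(z)|\le2^n\sqrt{N_aN_b}$. Thus

$$g\ge2^{1-n}\sqrt{N_aN_b}.$$

Finally $2^{-n}N_a=\Pr(W_n>k)$ and $2^{-n}N_b=\Pr(W_n\ge k)$, for either parity of $n-k$. So $g\ge\Gamma$.

**The bounds (7).** For $k=0$ we have $g=1$, so let $k\ge1$. The degree-$k$ Chebyshev polynomial evaluated at $(n+1-2w)/(n-1)$ is admissible. Its value at $w=0$ is $\cosh(2k\operatorname{artanh}n^{-1/2})\ge\cosh(2k/\sqrt n)$. Since $1-g=(M-1)/(M+1)$, the left inequality follows.

For the right inequality we may assume $k^2\le N:=n-1$. Let $p$ be admissible, let $\Delta$ be the forward difference, and put

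$$\Phi(\theta)=\mathbb E\,p\big(1+\mathrm{Bin}(N,\theta)\big)=\sum_{j=0}^k\binom Nj\Delta^jp(1)\,\theta^j.$$

Then $\deg\Phi\le k$ and $|\Phi|\le1$ on $[0,1]$. V. A. Markov's inequality (see Borwein & Erdélyi, 1995) states that any such polynomial satisfies

$$|\Phi^{(j)}(0)|\le\prod_{i=0}^{j-1}\frac{2(k^2-i^2)}{2i+1}.$$

Newton's formula $p(0)=\sum_j(-1)^j\Delta^jp(1)$ now gives

$$M\le\sum_{j=0}^k\ \prod_{i=0}^{j-1}\frac{2(k^2-i^2)}{(2i+1)(N-i)}.$$

The factor with $i=0$ is $2k^2/N$. For $1\le i\le k-1$ we have $i\le k^2/4\le N/4$, so $(2i+1)(N-i)\ge2N$ and the factor is at most $(k^2-1)/N$. Summing a geometric series yields $M\le1+2k^2/(n-k^2)$, which is $1-g\le k^2/n$. □

### A.3 Proof of the upper bound in (6)

**Reductions.** Suppose $k$ is odd. If $p$ is admissible for $(n-1,k-1)$, then $(1-w/n)p(w)$ is admissible for $(n,k)$, so $g(n,k)\le g(n-1,k-1)$. Also $\Gamma(n-1,k-1)\le2\Gamma(n,k)$, because the last step of the walk increases its modulus with conditional probability at least $\frac12$. It therefore suffices to treat even $k$.

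If $k^2<8n$, then $\Gamma(n,k)\ge\Pr(|W_n|>k)$ is bounded below by a positive constant. This follows from the central limit theorem for large $n$, and from $k<n$ in the finitely many remaining cases. Since $g\le1$, the bound holds there. From now on,

$$k\text{ is even},\qquad k<n,\qquad K:=k^2/4\ge2n.$$

**The polynomial.** Let $Q_j(x)=Q_j(x;-\frac12,-\frac12,n)$ be the Hahn polynomial of degree $j$. It satisfies $Q_j(0)=1$, with $Q_0=1$ and $Q_1=1-2x/n$. For these parameters, the recurrence and the difference equation (Koekoek et al., 2010, §9.5) are the polynomial identities

$$(n-j)Q_{j+1}+(n+j)Q_{j-1}=2(n-2x)Q_j\qquad(1\le j<n),$$

$$(x+\tfrac12)(n-x)\big[Q_k(x+1)-Q_k(x)\big]-x(n+\tfrac12-x)\big[Q_k(x)-Q_k(x-1)\big]+k^2Q_k(x)=0.$$

Centre and rescale by setting $v_j(t)=Q_j(t+\frac n2)\prod_{i=1}^j\frac{n+1-i}{n+i}$. Then

$$v_0=1,\qquad v_1=\frac{-2t}{n+1},\qquad(n+1+j)v_{j+1}+(n+1-j)v_{j-1}=-4t\,v_j.\tag{9}$$

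Let $y=v_k$. By (9) it is an even function, and $y(\frac n2)=y(-\frac n2)>0$. Put

$$s(t)=\frac{y(t-1)+y(t)}2,\qquad\delta(t)=y(t)-y(t-1),\qquad e(t)=\frac{n(n+1)}4-t^2-K.$$

Our polynomial is $p(w)=s(w-\frac n2)$, of degree $k$. The difference equation becomes

$$b(t)\delta(t+1)-d(t)\delta(t)+4Ky(t)=0,\qquad b=K+e-\tfrac t2,\quad d=K+e+\tfrac t2.\tag{10}$$

Substituting $\delta(t+1)=2(s(t+1)-y(t))$ and $\delta(t)=2(y(t)-s(t))$ gives the equivalent form

$$b(t)s(t+1)+d(t)s(t)=2e(t)y(t).\tag{11}$$

Let $\Lambda$ be the set of positive numbers among $\frac n2,\frac n2-1,\dots$. On $\Lambda$ we have $d>0$ and $b\ge0$, with $b(\frac n2)=0$. Since $s(1-t)=s(t)$, each of $p(1),\dots,p(n)$ is a value of $s$ on $\Lambda$.

**Lemma 9** (Uniform bound)**.** *On $\Lambda$ we have $|s|\le3\sigma$, where $\sigma=|y(\frac12)|$ for odd $n$ and $\sigma=|y(0)|\sqrt{1-k^2/(n(n+1))}$ for even $n$.*

*Proof.* Define the energy

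$$H(t)=4Ks(t)^2+(e(t)+t)\,\delta(t)^2.$$

Fix $t$ and write $\delta_-=\delta(t)$ and $\delta_+=\delta(t+1)$. Then

$$s(t+1)^2-s(t)^2=y(t)(\delta_++\delta_-)+\tfrac14(\delta_+^2-\delta_-^2).$$

By (10), $4Ky(t)=-(K+e)(\delta_+-\delta_-)+\frac t2(\delta_++\delta_-)$. Hence

$$4K\big(s(t+1)^2-s(t)^2\big)=-e(t)(\delta_+^2-\delta_-^2)+\tfrac t2(\delta_++\delta_-)^2.$$

Since $e(t+1)+t+1=e(t)-t$, we obtain

$$H(t+1)-H(t)=-\tfrac t2(\delta_+-\delta_-)^2.$$

So on $\Lambda$ the energy is largest at the smallest point.

For odd $n$ that point is $\frac12$, where $\delta=0$ and $H=4K\sigma^2$. For even $n$ it is $1$. With $c=n(n+1)/4$, evenness and (10) at $t=0$ give $\delta(1)=-2Ky(0)/c$ and $s(1)=y(0)e(0)/c$. Thus $H(1)=4Ky(0)^2e(0)/c=4K\sigma^2$. In both cases $H\le4K\sigma^2$ on $\Lambda$.

*The centre.* The function $e(t)+t$ decreases on $\Lambda$. It is positive at the smallest point and equals $3n/4-K<0$ at $\frac n2$. Let $t_0$ be the last point of $\Lambda$ at which it is non-negative. The energy bound gives $|s(t)|\le\sigma$ for $t\le t_0$. Also $e(t)<-t$ for $t>t_0$, and $e(t_0)<t_0$.

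*The outer region.* We claim that

$$|s(t+1)|\le|s(t)|\quad\text{whenever }t\in\Lambda,\ t<\tfrac n2\text{ and }e(t)\le-t/4.\tag{12}$$

Put $Y(t)=(-1)^{n/2-t}y(t)$ and $Z(t)=Y(t-1)-Y(t)$, so that $|Z|=2|s|$. Equation (11) reads

$$d(t)Z(t)=b(t)Z(t+1)-4e(t)Y(t).$$

We have $b(\frac n2)=0$ and $Y(\frac n2)>0$, and $e$ decreases on $\Lambda$. Downward induction from $\frac n2$ therefore gives $Y(t)\ge0$ and $Z(t)\ge0$ at every $t\in\Lambda$ with $e(t)\le0$. For $t$ as in (12), it follows that $Y(t)=Y(t+1)+Z(t+1)\ge Z(t+1)\ge0$. Hence

$$d(t)Z(t)\ge(b(t)+t)Z(t+1)=d(t)Z(t+1),$$

which proves (12).

*The step between them.* Claim (12) covers every step from $t_0$ onwards, except the first when $-t_0/4<e(t_0)<t_0$. In that case take $t=t_0$. Since $y=s+\delta/2$, equation (11) gives

$$b\,s(t+1)=(2e-d)\,s(t)+e\,\delta(t).$$

As $t\le n/2\le K/4$, we have $b\ge13K/16$ and $|2e-d|\le19K/16$. The energy bound gives $\frac{3t}4\delta(t)^2\le4K\sigma^2$, so

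$$|e\,\delta(t)|\le\sigma\sqrt{16Kt/3}\le19K\sigma/16.$$

Thus $|s(t_0+1)|\le38\sigma/13\le3\sigma$, and (12) carries this bound to the rest of $\Lambda$. □

**Lemma 10** (Three values)**.** *For even $n$, $|y(0)|=\pi_n(k)/\pi_n(0)$. For odd $n$, $|y(\frac12)|=\pi_{n-1}(k)/\pi_{n-1}(0)$. In both cases $p(0)\ge k/(8\sqrt n)$.*

*Proof.* At $t=0$, (9) gives $v_{j+2}=-\frac{n-j}{n+j+2}v_j$ for even $j$. Comparing with (8) proves the first formula. At $t=-\frac12$, direct substitution shows that (9) is solved by

$$v_{j+1}=\frac{j+1}{n+1+j}\,v_j,\qquad v_{j+2}=-\frac{n-1-j}{n+1+j}\,v_j\qquad(j\text{ even}).$$

Comparing with (8) for $n-1$ proves the second.

Now take $t=-\frac n2-1$ and let $\omega_j=(j+1)v_j-jv_{j+1}$. Then $\omega_0=1$, and (9) gives $(n+1+j)\omega_j=(n+1-j)\omega_{j-1}$. Using $\frac{1-u}{1+u}\le\exp(-2u)$, we get

$$0\le\omega_j\le\exp\Big(-\frac{j(j+1)}{n+1}\Big)\qquad(j<k).$$

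So $\omega_j\le1$ always, and $\omega_j\le\frac12$ for $j\ge J:=\lceil\sqrt n\rceil$. Since $v_1=\frac{n+2}{n+1}\ge1$, telescoping yields

$$\frac{v_k}k=v_1-\sum_{j=1}^{k-1}\frac{\omega_j}{j(j+1)}\ge1-\Big(1-\frac1J\Big)-\frac1{2J}\ge\frac1{4\sqrt n}.$$

Finally $2p(0)=y(-\frac n2-1)+y(-\frac n2)$, and the second term is positive. □

**Completing the proof.** By Lemmas 9 and 10, $p/(3\sigma)$ is admissible and

$$g(n,k)\le\frac2{M(n,k)}\le\frac{48\,\sigma\sqrt n}k.$$

If $n$ is odd, then $\pi_{n-1}(k)\le2\pi_n(k+1)$, so $\sigma\lesssim\sqrt n\,\pi_n(k+1)$. By Lemma 8 and $k\ge\sqrt n$,

$$g\lesssim\frac nk\,\pi_n(k+1)\asymp\Pr(|W_n|\ge k+1)=\Gamma(n,k).$$

If $n$ is even, then $k\le n-2$, and (8) gives

$$1-\frac{k^2}{n(n+1)}\le\frac{3(n-k)}n\le\frac{6\,\pi_n(k+2)}{\pi_n(k)}.$$

Hence $\sigma\lesssim\sqrt{n\,\pi_n(k)\pi_n(k+2)}$, and Lemma 8 gives $g\lesssim\frac nk\sqrt{\pi_n(k)\pi_n(k+2)}\asymp\Gamma(n,k)$. □

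### A.4 Proof of Theorem 1

Let $n=T-2$ and $S_t=t$, so that every round is a record. Given a random $z\in\{0,1\}^n$ and an independent fair bit $\xi$, set

$$E=(\xi,\ \xi\oplus z_1,\dots,\xi\oplus z_n,\ \xi).$$

Every $E_t$ is a fair bit, which gives the stated risk curve. The first and last entries of $E$ coincide, so $E$ is non-increasing exactly when it is constant. Therefore $V=\Pr(z\ne0)$.

If $k'\ge n$, the stated bound on $\eta_0$ equals $1$, and any law with $z\ne0$ serves as $P_1$. Otherwise take $\mu,\nu$ from Lemma 7 for $(n,k')$. The two resulting populations have $V=\eta_0:=1-g(n,k')$ and $V=1$. The bounds on $\eta_0$ are (7) and $g\ge\Gamma\ge\Pr(|W_n|>k')$.

It remains to check agreement to order $k$. Let $|I|\le k$. If $|I|$ is odd, averaging over $\xi$ gives $\mathbb E\chi_I(E)=0$ in both populations. If $|I|$ is even, then $|I|\le k'$ and $\chi_I(E)$ is a character of at most $k'$ coordinates of $z$, so its means under $\mu$ and $\nu$ coincide. Mixtures of the two populations give every $\eta\in[\eta_0,1]$. □

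### A.5 Proof of Proposition 4

For integers $N,j\ge1$ there is a polynomial $u_{N,j}$ of degree at most $j$ with

$$u_{N,j}(0)=0,\qquad1\le u_{N,j}(w)\le\frac1{1-g(N,j)}\le1+\frac N{j^2}\qquad(w=1,\dots,N).\tag{13}$$

For $j\ge N$, interpolate the values $0,1,\dots,1$. For $j<N$, take $u_{N,j}=(M-p)/(M-1)$ with $M=M(N,j)$ and $p$ optimal. The last inequality in (13) follows from (7) and $\coth^2x\le1+x^{-2}$.

Given $x\in\{0,1\}^T$, set $x_0=1$ and $x_{T+1}=0$, and start from $(a,b)=(0,T+1)$. A search step reads $x_c$ at $c=\lfloor(a+b)/2\rfloor$. It replaces $a$ by $c$ if $x_c=1$, and $b$ by $c$ otherwise. Perform $m$ steps, stopping early if $b=a+1$. At the end $x_a=1$, $x_b=0$ and

$$b-a-1\le\lceil(T+1)/2^m\rceil-1=\lfloor T/2^m\rfloor=:N_m.$$

For each leaf $(a,b)$ of this decision tree, define

$$U_{\rm out}(x)=\sum_{1\le i<a}(1-x_i)+\sum_{b<i\le T}x_i,\qquad U_{\rm in}(x)=\sum_{a<i<b-1}(1-x_i)x_{i+1}.$$

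These have degrees at most $1$ and $2$, and take integer values in $[0,T]$ and $[0,N_m]$. A string that reaches the leaf is non-increasing exactly when both vanish. Put

$$h(x)=\sum_{\text{leaves}}\mathbf 1[x\text{ reaches the leaf}]\ \Big(u_{T,\,k-m}\big(U_{\rm out}(x)\big)+u_{N_m,\,\lfloor(k-m)/2\rfloor}\big(U_{\rm in}(x)\big)\Big),$$

omitting the second summand when $N_m=0$.

Each leaf indicator has degree at most $m$, so $\deg h\le k$. By (13), $h$ vanishes where $f=0$, and lies between $1$ and the right side of (5) where $f=1$. Whenever $f\le h\le cf$ and $P\sim_kP'$, equations (1) and (2) give

$$V(P')\le\mathbb E_{P'}h(X)=\mathbb E_Ph(X)\le cV(P).$$

This proves (5). For $m=\ell$ we have $N_m=0$, so only $k>\ell$ is needed and we may take $c=1/(1-g(T,k-\ell))$. This proves the first claim. □

### A.6 Proofs of Theorem 2 and Corollary 3

**Part (i).** Theorem 1 gives $\rho\ge\max\{1,(T-2)/k^2\}$. For $k=2,3$, use (5) with $m=0$. For $k\ge4$, use $m=\lceil\log_2k\rceil\le k-2$, which gives

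$$\rho\le2+\frac T{k^2}\Big(1+O\Big(\frac{\log k}k\Big)\Big).$$

Both statements follow.

**Part (iii).** Let $T'=2\lfloor T/2\rfloor$. We have

$$1-f(x)=\sum_{a=0}^T\ \prod_{i\le a}x_i\prod_{i>a}(1-x_i).$$

The coefficient of $x_1\cdots x_T$ is $\sum_a(-1)^{T-a}$, which vanishes for odd $T$. Hence $\deg f\le T'$, and (2) gives $G=0$ for $k\ge T'$.

Conversely, take $S_t=t$, and $E_T=0$ if $T$ is odd. Let $(E_1,\dots,E_{T'})$ be uniform on the strings of even weight in one population and on those of odd weight in the other. The two agree to order $T'-1$. Their supports have equal size and contain $T'/2+1$ and $T'/2$ non-increasing strings respectively, so their values of $V$ differ.

**Part (ii).** The additive gap is at most $G$, and by Theorem 1 it is at least $1-\eta_0\ge\Pr(|W_{T-2}|>k)$. The upper bound in (3) is trivial for $k\le\ell$. For $k>\ell$ it follows from Proposition 4 and (6), or from $g=0$ if $k-\ell\ge T$.

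For (4), note that $\Pr(|W_T|\ge k+3)\le\Pr(|W_{T-2}|>k)$. By (3) it suffices to show

$$\Pr(|W_T|\ge k-\ell)\lesssim\Pr(|W_T|\ge k+3).$$

Let $j_1$ and $j_2$ be the least integers with the parity of $T$ that are at least $\max\{k-\ell,0\}$ and $k+3$ respectively. Then $j_2-j_1\le\ell+4$ and $j_2=O(T/\ell)$. For large $T$, (8) gives

$$\frac{\pi_T(j_2)}{\pi_T(j_1)}\ge\big(1-O(1/\ell)\big)^{\ell+4}\gtrsim1.$$

Also $j_1+\sqrt T\asymp j_2+\sqrt T$, so Lemma 8 gives the comparison. For the finitely many remaining $T$, we have $k\le T/2<T'$. Both sides of (4), and the additive gap, are then positive by part (iii). □

**Corollary 3.** Both $\rho$ and $G$ are non-increasing in $k$, as is the additive gap. For (i), apply Theorem 2(i) at $k=(1\pm\theta)\sqrt{T/\rho_0}$, rounded to integers, and let $\theta\downarrow0$. For (ii) and (iii), use (3), the fact that $\ell=o(\sqrt T)$, and the standard binomial deviation estimates. These state that $-\ln\Pr(|W_n|\ge j)$ equals $(1+o(1))j^2/(2n)$ when $\sqrt n\ll j\ll n$, and $(I(\kappa)+o(1))n$ when $j/n\to\kappa\in(0,1)$. □

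### A.7 Proof of Theorem 6

Condition on $S$. A population that agrees with $P$ to order one may use any law for the record errors $x\in\{0,1\}^r$ whose mean is $q$. The other rounds can then be drawn independently with their prescribed conditional means. We find the extremes of $\mathbb Ef(x)$ subject to $\mathbb Ex=q$.

**The minimum.** Let $\alpha=\max_{i\le j}(q_j-q_i)$. Since $f(x)\ge x_j-x_i$ for $i\le j$, we have $\mathbb Ef\ge\alpha$. Put $\gamma_i=(\max_{j\ge i}q_j-\alpha)^+$. This sequence is non-increasing and satisfies

$$0\le\gamma_i\le1-\alpha,\qquad0\le q_i-\gamma_i\le\alpha.$$

For $U$ uniform on $[0,1)$, let

$$x_i=\mathbf 1[U<\gamma_i]+\mathbf 1[U\ge1-(q_i-\gamma_i)].$$

The two events are disjoint, and $\mathbb Ex_i=q_i$. On $\{U<1-\alpha\}$ the string is non-increasing. So the minimum is $\alpha$.

**The maximum.** On binary strings $\zeta_j$ is a non-negative integer, and it vanishes only at $1^{j-1}0^{r-j+1}$ and $1^j0^{r-j}$. Hence $f\le\zeta_j$, and $\mathbb Ef\le\beta:=\min\{1,\zeta_1(q),\dots,\zeta_r(q)\}$.

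By linear programming duality, the maximum equals the minimum of $A(q)$ over affine functions $A$ with $A\ge f$ on $\{0,1\}^r$. It remains to show that $A(q)\ge\beta$ for each such $A$. Let $v$ be a vertex minimising $A$, and write

$$A(x)=c+\sum_iw_i|x_i-v_i|\quad\text{on }[0,1]^r,\qquad c\ge0,\ w_i\ge0.$$

If $c\ge1$ we are done. Otherwise $f(v)=0$, so $v=1^j0^{r-j}$ for some $0\le j\le r$.

Flipping one coordinate $i\notin\{j,j+1\}$ of $v$ creates a violation, so $w_i\ge1-c$ for each such $i$. If $j=0$ this gives $A(q)\ge c+(1-c)\zeta_1(q)$, and if $j=r$ it gives $A(q)\ge c+(1-c)\zeta_r(q)$. If $0<j<r$, flipping both $j$ and $j+1$ also creates a violation, so $w_j+w_{j+1}\ge1-c$. Then

$$A(q)\ge c+(1-c)\Big[\sum_{i<j}(1-q_i)+\sum_{i>j+1}q_i+\min\{1-q_j,\,q_{j+1}\}\Big]=c+(1-c)\min\{\zeta_{j+1}(q),\zeta_j(q)\}.$$

In every case $A(q)\ge\beta$.

**Integration.** For each $r$ the linear program has finitely many bases, so an optimal law can be chosen measurably in $q$. Integrating over $S$ attains both endpoints, and mixtures attain everything between them. The interval is $[0,1]$ exactly when $\alpha=0$ and $\beta=1$ almost surely, which is the stated condition. □
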